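# The Square-Root Iteration Bound Is Nearly Optimal for Index-Blind Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for monotone linear complementarity problems that are built from operations which ignore the numbering of the variables. These include matrix products and inverses, componentwise functions, and line searches. For $2^{-n}\le\epsilon\le1/n$, we prove that any such algorithm performing $n^{o(1)}$ of these operations per iteration needs $(n\log(1/\epsilon))^{1/2}n^{-o(1)}$ iterations in the worst case to reach accuracy $\epsilon$. At inverse-polynomial accuracy this matches the classical upper bound to within a factor $n^{o(1)}$. No complexity hypothesis is used, and the iterates need not follow a central path. Algorithms whose iterates depend on an ordering of the variables, or on random numbers attached to them, are not covered.

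## 1 Introduction

Given $q\in\mathbb R^n$ and a positive semidefinite, not necessarily symmetric, matrix $M$, the *monotone linear complementarity problem* (LCP) asks for vectors satisfying

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0.\tag{1}$$

An *$\epsilon$-solution* is a pair with

$$\|y-Mx-q\|_\infty\le\epsilon,\qquad (x,y)\ge0,\qquad x^Ty/n\le\epsilon.\tag{2}$$

We write $\mathcal P_n$ for the class of problems (1) whose data lie in $[-1,1]$ and which have a solution with $x\in[0,1]^n$.

The methods of Renegar [18] and Kojima, Mizuno, and Yoshise [12] lead to a bound of $O(\sqrt n\log(n/\epsilon))$ iterations for such problems. Practical behavior is much better. Wright and Ralph [23] applied their superlinear algorithm to the stagewise control problems of Rockafellar [19], and a fourfold increase in dimension added only a few iterations. Since each of their iterations takes time linear in the number of stages, one would like to know whether some choice of barrier, weights, corrections, or step rule guarantees this slow growth. Better exponents are known for certain flow and M-matrix problems [15, 22]. There are also improvements in terms of the rank [13] and, for nonmonotone problems, the handicap [14]. None of these lowers the exponent $1/2$ on $\mathcal P_n$.

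The classical lower bounds restrict the trajectory of the algorithm. Todd and Ye [21] obtain the order $n^{1/3}$ for a family of long-step primal-dual methods. Deza, Nematollahi, and Terlaky [7] obtain nearly $\sqrt n$ for methods that stay close to the standard central path, and Nesterov and Todd [16] treat short-step methods. The exponential bound of Allamigeon, Gaubert, and Vandame [1] allows any self-concordant barrier, but it uses a neighborhood of the central path and very large data.

We restrict the operations instead. In exact arithmetic, a Newton solve, a ratio test, and a computation of leverage scores all commute with renumbering of the variables. Section 2 defines an elementary operation with this property, called a *sweep*. Each of the computations just named takes $O(\log n)$ sweeps. Our main result, Theorem 6.1, is that for $2^{-n}\le\epsilon\le1/n$ some problem in $\mathcal P_n$ requires

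$$(n\log(1/\epsilon))^{1/2}\,n^{-o(1)}$$

sweeps. The algorithm has the whole matrix at its disposal and may take steps of any length. The hard problems come from stagewise linear programs with stage and state dimension $n^{o(1)}$. The stage order may be used to speed up the linear algebra, but not to choose the iterates.

A sweep is a round of Weisfeiler–Leman refinement, whose connections with matrix algebra [10], symmetric circuits [2], and linear programming [3] are known. Qian, Chételat, and Morris [17] observed that interior-point iterations can be simulated by message passing. Our indistinguishability argument adapts the parity construction of Cai, Fürer, and Immerman [5] and the bijective game of Hella [11]. Fürer [9] and Berkholz and Nordström [4] used such constructions to bound the number of refinement rounds from below.

The new difficulty is accuracy. In the direct linear relaxation of a chain of parity equations, errors can double at each step, so accuracy $\epsilon$ controls only about $\log(1/\epsilon)$ steps. We build a relaxation of size about $T^2$ that carries $T$ steps with almost no amplification and retains the symmetries of the parity system. It uses local distributions in the manner of Sherali and Adams [20], and it exploits the distance of a code, as in linear programming decoding [8].

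Section 2 defines the algorithms and Section 3 the problems. In Section 4 we show that two particular variables differ in every approximate solution. In Section 5 we show that they remain equal for many sweeps. Section 6 combines these results.

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $e$ is the vector of ones. We write $[\,\cdot\,]$ for the indicator of a condition and $\operatorname{avg}$ for a uniform average.

## 2 Index-Blind Algorithms

Fix an integer $k\ge2$, the *order*. An *array* is a map $a$ from $\{1,\dots,n\}^k$ to an arbitrary set, so an entry may hold any amount of information. The entry of the initial array $a_0$ at $\mathbf i=(i_1,\dots,i_k)$ lists the numbers $M_{i_bi_c}$ and $q_{i_b}$ and records which components of $\mathbf i$ are equal. For a linear program, it also records which components are primal and which are dual.

Given $\mathbf i$ and a further index $j$, let $a[\mathbf i,j]$ list, in a fixed order, the entries of $a$ at the $(k+1)^k$ tuples formed from $i_1,\dots,i_k,j$. A *sweep* replaces $a$ by

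$$a'(\mathbf i)=\Phi\big(\{\!\{\,a[\mathbf i,j]:j=1,\dots,n\,\}\!\}\big),\tag{3}$$

where the double braces denote a multiset and $\Phi$ is any function. An *index-blind algorithm* performs sweeps $a_0\to a_1\to\dots\to a_N$, possibly with a different $\Phi$ each time. It then obtains each $x_j$ by applying one common function to $a_N(j,\dots,j)$.

We store vectors and matrices in the entries indexed by their subscripts, and scalars in every entry. Branching on scalars can be absorbed into $\Phi$.

**Lemma 2.1** *For any order $k\ge2$, the following hold.*

*(i) One sweep suffices for any entrywise operation, transposition, conversion between a vector and a matrix diagonal, or matrix product.*

*(ii) Given stored vectors $v^1,\dots,v^d$, one sweep suffices to evaluate any function of the multiset $\{\!\{(v^1_j,\dots,v^d_j):j=1,\dots,n\}\!\}$.*

*(iii) The spectrum, determinant, and inverse or pseudoinverse of a stored matrix $B$ can be computed in $O(\log n)$ sweeps.*

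*Proof.* Parts (i) and (ii) follow directly from (3). For example, $a[\mathbf i,j]$ contains both $B_{i_1j}$ and $C_{ji_2}$.

For (iii) we argue as Csanky [6] does. From $B,\dots,B^d$, one sweep yields $B,\dots,B^{2d}$. The traces of the first $n$ powers determine the characteristic polynomial, and the Cayley–Hamilton theorem gives the inverse. The pseudoinverse is $p(B^TB)B^T$ for a polynomial $p$ determined by the spectrum of $B^TB$. ∎

Part (ii) includes norms, ratio tests, backtracking on neighborhood conditions, and exact minimization of the usual potential functions over the span of several stored directions. Thus an iteration of the algorithm of [23] on (1) takes $O(\log n)$ sweeps. So does a predictor-corrector iteration, or an exact evaluation of the leverage scores used for weighting in [13].

We call an interior-point algorithm *index-blind* if its starting point and each of its iterations can be computed by $n^{o(1)}$ sweeps of a fixed order. Multiples of $e$ and least-squares starting points are admissible. The definition concerns the iterates and not their implementation. A band solver uses an ordering, but the Newton direction it returns does not depend on that ordering.

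The classical upper bound is attained within this class. The appendix gives the proof, which is a standard short-step argument.

**Theorem 2.2** *For $0<\epsilon\le1/2$, an index-blind interior-point algorithm finds an $\epsilon$-solution of every problem in $\mathcal P_n$ in $O(\sqrt n\log(n/\epsilon))$ iterations, each consisting of $O(\log n)$ sweeps of order 2.*

## 3 The Hard Problems

From now on, $n$ is sufficiently large, $2^{-n}\le\epsilon\le1/n$, and $L=\log(1/\epsilon)$. Put $m=\lceil(\log n)^{1/6}\rceil$. We call a quantity *modest* if it is at most $2^{O(m^5)}$, with an absolute implied constant. Modest quantities are $n^{o(1)}$.

Let $F$ be the field with $2^m$ elements, and set

$$s=m^7,\quad D=m^4,\quad D_0=m^3,\quad K=m^3(m+1),\quad\theta=K/2^m,\quad\rho=\theta^{D-D_0}.$$

Let $G$ be the largest power of two not exceeding $1/(24K\rho)$, and put $\gamma=1/G$ and $\kappa=4s^2\rho^3$. Then $G$ divides $|F^D|=2^{m^5}$, and

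$$G=2^{m^5-O(m^4\log m)},\qquad K\rho\le\gamma/24,\qquad 2K\rho^3\le\kappa\le\gamma^2/100.\tag{4}$$

**States and views.** Let $W=(\mathbb F_2^s)^{m+1}$. A *state* $w\in W$ consists of registers $0,\dots,m$, each with $s$ bits. Identifying $F$ with $\mathbb F_2^m$, we also arrange these bits as a $D_0\times K$ matrix $(w_{ij})$ over $F$, and define

$$p_w(X,Y)=\sum_{i,j}w_{ij}X^{i-1}Y^{j-1}.$$

Fix distinct $\alpha_1,\dots,\alpha_{3D}\in F$. For $t\in F^d$ with $0\le d\le3D$, define the hash

$$h_t(w)=\big(p_w(\alpha_1,t_1),\dots,p_w(\alpha_d,t_d)\big).$$

Let $w^{\le j}$ be obtained from $w$ by zeroing all columns after the $j$th. Let $R_\ell$ be the map that overwrites register 0 with register $\ell$ and then zeroes registers $1,\dots,\ell$. In particular, $R_0$ is the identity.

The *views* are the following $\mathbb F_2$-linear functions of $w$:

- the $K$ columns of $w$;
- the $3D$ polynomials $p_w(\alpha_i,\cdot)$;
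- the vectors $h_t(R_\ell(w^{\le j}))$, for every $t$, $0\le\ell\le m$, and $0\le j\le K$.

The number of views is modest, and the codomain of each has at most $2^{3m^5}$ elements. A function on $W$ is *local* if it is determined by at most four views. Let $\Xi$ be the set of local linear forms $\xi:W\to\mathbb F_2$. Its size is modest. Let $\mathcal F$ be the real vector space with basis $\{(-1)^\xi:\xi\in\Xi\}$. By Fourier expansion, $\mathcal F$ contains every real-valued local function.

**Nodes and chains.** A *node* $\nu$ consists of nonnegative variables $z(\nu,\xi,\beta)$, where $\xi\in\Xi$ and $\beta\in\mathbb F_2$. We regard it as the linear functional on $\mathcal F$ defined by

$$\nu((-1)^\xi)=z(\nu,\xi,0)-z(\nu,\xi,1).$$

For every node, every quadruple $V$ of views, and every $v$ in the codomain of $V$, we impose

$$\nu([V=v])\ge0.\tag{5}$$

Equivalently, $\nu$ is nonnegative on nonnegative local functions.

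An *instruction* is either the identity or a linear map $\phi:W\to W$ that adds one bit of the state to another. The two bits may coincide, in which case the instruction clears that bit. We *link* a node $\nu$ to a node $\nu'$ through $\phi$ by imposing

$$\nu'([h_u=v])=\nu([h_u\circ\phi=v]),\qquad u,v\in F^{3D}.\tag{6}$$

Here $h_u\circ\phi$ is determined by $h_u$ and one column, so it is local. A *chain* is a sequence of nodes linked in this way.

**Blocks.** Let $1\le H\le m$ and $\Lambda\ge1$ be integers, and put $T=\Lambda G^H$. For each *layer* $\tau=1,\dots,T$ we take a matrix $U_\tau\in GL_s(\mathbb F_2)$, to be chosen in Section 5. A block of level $\ell$ is associated with $G^\ell$ consecutive layers. It has an input node $\nu^{\rm in}$ and an output node $\nu^{\rm out}$.

A block of level 0 for layer $\tau$ is a chain of exactly $s^2$ instructions within register 0 that multiplies this register by $U_\tau$. We fix such a sequence for each matrix by Gauss–Jordan elimination, padding with identities.

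A block of level $\ell\ge1$ has three parts.

1. A chain of $s$ instructions leads from $\nu^{\rm in}$ to a node $\nu_0$ and adds register 0 to register $\ell$.
2. There are nodes $\nu_1,\dots,\nu_G$, each joined to its predecessor as described below.
3. A chain of $s$ instructions leads from $\nu_G$ to $\nu^{\rm out}$ and clears register $\ell$.

Fix a partition of $F^D$ into sets $\mathcal T_1,\dots,\mathcal T_G$ of equal size. For each $i$, each $t\in\mathcal T_i$, and each $c\in F^D$, the block has a *child* $(t,c)$. This is a new block of level $\ell-1$ for the $i$th group of $G^{\ell-1}$ layers. Denote its input and output by $\nu^-_{t,c}$ and $\nu^+_{t,c}$. For $t\in\mathcal T_i$ and all $\xi,\beta$, we impose

$$\nu_{i-1}([\xi=\beta])=\sum_c\nu^-_{t,c}([\xi=\beta]),\qquad \nu_i([\xi=\beta])=\sum_c\nu^+_{t,c}([\xi=\beta]).\tag{7}$$

For all $t,c$, we impose

$$\nu^-_{t,c}([h_t\circ R_\ell=c])=\nu^{\rm in}([h_t=c]),\qquad \nu^+_{t,c}(1)=\nu^{\rm in}([h_t=c]).\tag{8}$$

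One may think of a node as a distribution of states. The equations route each state to a child according to a hash of the state with which it entered the block. Most erroneous mass is thereby sent to children that contain no correct mass for it to contaminate. The price is about $G^2$ children for $G$ steps, which is the source of the square root.

**The problem.** Take $\Lambda$ *top blocks* of level $H$, covering the layers in order, and identify the output of each with the input of the next. On the first and last nodes impose, for all $\xi,\beta$,

$$\nu^{\rm first}([\xi=\beta])=[\beta=0],\qquad\nu^{\rm last}(1)=1.\tag{9}$$

Writing each equation as two inequalities gives a system $Az\ge b$, $z\ge0$. Our LCP has

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\-b\end{bmatrix}.\tag{10}$$

Its indices are the columns and rows of $A$.

Each block of positive level has $2^{2m^5}$ children. The number of indices is therefore at most $Q\Lambda2^{2m^5H}$, for a modest $Q\ge1$ that depends only on $m$. Choose

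$$\Lambda=\big\lfloor\min\{L,\ n/(Q2^{2m^5})\}\big\rfloor,$$

and let $H$ be the largest integer with $Q\Lambda2^{2m^5H}\le n$. Then $1\le H\le m$, since $n\le2^{m^6}$. We add zero columns to $A$ to make the dimension exactly $n$.

**Lemma 3.1** *For every choice of the $U_\tau$, problem (10) belongs to $\mathcal P_n$, its entries have $O(\log n)$ bits, and*

$$2^{-O(m^5\log m)}\sqrt{nL}\le T\le\sqrt{nL}.\tag{11}$$

*Moreover, $z$ and $b$ can be partitioned into stages so that $Az\ge b$ takes the form*

$$\zeta^0=0,\qquad\zeta^j=\bar A_j\zeta^{j-1}+\bar B_jz^j,\qquad\bar C_j\zeta^{j-1}+\bar D_jz^j\ge b^j,\tag{12}$$

*where all the vectors $\zeta^j,z^j,b^j$ have modest dimension.*

*Proof.* Call a block active if it is reached from a top block using only children with $c=0$. At the nodes of active blocks, set $z(\nu,\xi,\beta)=[\beta=0]$, so that $\nu(f)=f(0)$. Set all other variables to zero. Then (5)–(9) hold, and $x=(z,0)$ solves the LCP.

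The matrix $M$ is skew-symmetric. Up to sign, each entry of $A$ is zero or a Fourier coefficient of the indicator of an affine subspace. Hence it is $0$ or $\pm2^{-d}$ with $0\le d\le12m^5$. The entries of $b$ are $0$ or $\pm1$.

Since $L\le n$, our choices give

$$2^{-O(m^5)}L\le\Lambda\le L,\qquad 2^{-O(m^5)}\sqrt{n/\Lambda}\le2^{m^5H}\le\sqrt{n/\Lambda}.$$

Together with (4) and $H\le m$, these imply (11).

For (12), list the blocks in depth-first order, parents first, with one stage per block. A block *uses* its own nodes and the inputs and outputs of its children. Introduce each node, with its constraints (5) and (9), at the first stage that uses it. Place the constraints (6)–(8) of a block in that block's stage. Let $\zeta^j$ hold the variables used by block $j$ and its ancestors. Every previously introduced variable needed at stage $j+1$ is then in $\zeta^j$. The zero columns form additional stages. ∎

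Keeping the states $\zeta^j$ and their multipliers as free variables gives a banded mixed LCP of the kind solved in [23]. If the equations defining the free variables hold initially, Newton steps preserve them. The other components of each step are then the same as for (10).

## 4 Approximate Solutions

The intended state at each active node is zero. Define the functions

$$C_j=[\text{column }j\ne0],\qquad E_t=[h_t=0],\qquad\bar E_d=\operatorname*{avg}_{t\in F^d}E_t,$$

and measure the error at a node by

$$\operatorname{err}(\nu)=\nu(1-\bar E_{3D}).$$

A functional satisfying (5) need not come from a measure on $W$. We must therefore derive each estimate from inequalities between functions of at most four views.

**Lemma 4.1** *If $\nu$ satisfies (5), then for every $j$,*

$$\nu(C_j\bar E_D)\le\rho\,\nu(C_j),\qquad\nu(C_j\bar E_{3D})\le\rho^3\nu(C_j).$$

*Proof.* Fix a nonzero $v\in F^{D_0}$, and let $I=[\text{column }j=v]$. Call $d\in\{1,\dots,3D\}$ good if $\sum_iv_i\alpha_d^{i-1}\ne0$. Fewer than $D_0$ values of $d$ fail to be good.

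If $d$ is good and $I(w)=1$, then $p_w(\alpha_d,\cdot)$ is a nonzero polynomial of degree less than $K$. Its roots make up at most a fraction $\theta$ of $F$. For $t\in F^{d-1}$, the function

$$\theta IE_t-\operatorname*{avg}_{t'\in F}IE_{(t,t')}$$

is therefore nonnegative. It is also local, since it depends only on column $j$, on $h_t$, and on $p_w(\alpha_d,\cdot)$. Applying $\nu$ and averaging over $t$ gives

$$\nu(I\bar E_d)\le\theta\,\nu(I\bar E_{d-1}).$$

For any $d$, the same inequality holds with 1 in place of $\theta$. Thus $\nu(I\bar E_d)\le\theta^{d-D_0}\nu(I)$ for $d\ge D_0$. Summing over $v$ completes the proof. ∎

**Lemma 4.2** *If $\nu$ satisfies (5), then*

*(i) $0\le\operatorname{err}(\nu)\le\nu(1)$, and $\nu(C_j)\le2\operatorname{err}(\nu)$ for all $j$;*

*(ii) $\operatorname{avg}_{t\in F^D}\nu([h_t\ne0])\ge(1-2K\rho)\operatorname{err}(\nu)$;*

*(iii) $\nu([h_t\circ R_\ell\ne0])\le(1+\kappa)\operatorname{err}(\nu)$ for all $t\in F^D$ and $0\le\ell\le m$;*

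*(iv) $\operatorname{avg}_{u\in F^{3D}}\nu([h_u\circ\phi\ne0])\le(1+2\rho^3)\operatorname{err}(\nu)$ for every instruction $\phi$.*

*Proof.* Throughout, $u$ ranges over $F^{3D}$. The first claim of (i) follows from $0\le E_u\le1$. Averaging the local inequality $C_j\le1-E_u+C_jE_u$ and using Lemma 4.1 gives

$$\nu(C_j)\le\operatorname{err}(\nu)+\rho^3\nu(C_j),$$

which proves the second.

Next let $V=h_t\circ R_\ell$, with $t$ of any length, and put $V_j(w)=V(w^{\le j})$. For any $t'$,

$$E_{t'}[V_j\ne0]\le E_{t'}[V_{j-1}\ne0]+E_{t'}C_j.$$

This inequality involves four views. Applying $\nu$ and summing over $j$, we obtain

$$\nu(E_{t'}[V\ne0])\le\sum_{j=1}^K\nu(E_{t'}C_j).\tag{13}$$

For (ii), start from $[h_t\ne0]\ge[h_u\ne0]-E_t[h_u\ne0]$. Apply $\nu$ and average over $t$ and $u$. By (13), Lemma 4.1, and (i), the last term contributes at most $2K\rho\operatorname{err}(\nu)$.

For (iii), start from $[V\ne0]\le[h_u\ne0]+E_u[V\ne0]$. After averaging over $u$, the last term contributes at most $2K\rho^3\operatorname{err}(\nu)$, and we use (4).

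Part (iv) is trivial for the identity. Otherwise, let column $j$ contain the bit that $\phi$ adds. Since $\phi(w)=w$ when that column vanishes,

$$[h_u\circ\phi\ne0]\le[h_u\ne0]+E_uC_j.$$

Now use Lemma 4.1 and (i). ∎

Suppose now that $z\ge0$ and $Az\ge b-\epsilon e$. Add to every node the functional

$$f\mapsto2^{12m^5}\epsilon\operatorname*{avg}_{w\in W}f(w).$$

Every nonempty fiber of four views has density at least $2^{-12m^5}$, so the modified nodes satisfy (5) exactly. The values $\nu((-1)^\xi)$ with $\xi\ne0$ do not change. Each equation in (6)–(9) holds to within a modest multiple of $\epsilon$.

We work with the modified nodes for the rest of this section. We use three kinds of consequences of the equations:

- averages of (6) over $u$;
- the equations (7) and (9), including their linear extension to the function $1-\bar E_{3D}$;
- sums of (8) over $c\ne0$.

Each combines a modest number of equations with coefficients in $[-1,1]$. They therefore all hold to within some $\eta_0$ that is a modest multiple of $\epsilon$. Put $\eta=2s^2\eta_0$. By Lemma 4.2(iv), a chain of at most $s^2$ instructions from $\nu$ to $\nu'$ satisfies

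$$\operatorname{err}(\nu')\le(1+\kappa)\operatorname{err}(\nu)+\eta.\tag{14}$$

The next lemma shows that the amplification factor of a block does not grow with its level.

**Lemma 4.3** *Every block of level $\ell$ satisfies*

$$\operatorname{err}(\nu^{\rm out})\le(1+\gamma)\operatorname{err}(\nu^{\rm in})+(40G)^\ell\eta.$$

*Proof.* For $\ell=0$, use (14). Let $\ell\ge1$, assume the result for the children, and put

$$\Gamma=(40G)^{\ell-1},\quad\delta=\operatorname{err}(\nu^{\rm in}),\quad\bar\delta=(1+\kappa)\delta,\quad\delta_i=\operatorname{err}(\nu_i),\quad\omega_t=\nu^{\rm in}([h_t\ne0]).$$

By (14) and Lemma 4.2,

$$\delta_0\le\bar\delta+\eta,\qquad0\le\omega_t\le\bar\delta,\qquad\operatorname*{avg}_{t\in F^D}(\bar\delta-\omega_t)\le(\kappa+2K\rho)\delta.\tag{15}$$

Fix $t\in\mathcal T_i$. For $c\ne0$, Lemma 4.2(iii) gives

$$\nu^-_{t,c}([h_t\circ R_\ell=c])\le(1+\kappa)\operatorname{err}(\nu^-_{t,c}).$$

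Summing each equation in (8) over $c\ne0$, and using Lemma 4.2(i) for the second, we find

$$\sum_{c\ne0}\operatorname{err}(\nu^-_{t,c})\ge(1-\kappa)\omega_t-\eta,\qquad\sum_{c\ne0}\operatorname{err}(\nu^+_{t,c})\le\omega_t+\eta.$$

By (7), it follows that

$$\operatorname{err}(\nu^-_{t,0})\le\delta_{i-1}-(1-\kappa)\omega_t+2\eta,\qquad\delta_i\le\operatorname{err}(\nu^+_{t,0})+\omega_t+2\eta.$$

The inductive hypothesis for child $(t,0)$ now yields

$$\delta_i-\bar\delta\le(1+\gamma)(\delta_{i-1}-\bar\delta)+\gamma(\bar\delta-\omega_t)+2\kappa\bar\delta+(\Gamma+6)\eta.\tag{16}$$

The last three terms are nonnegative. Average (16) over $t\in\mathcal T_i$ and iterate over $i$. Since $\gamma G=1$ and $(1+\gamma)^G\le3$, the bounds (15) give

$$\delta_G\le\bar\delta+3\big((\kappa+2K\rho)\delta+2\kappa G\bar\delta+(1+G(\Gamma+6))\eta\big).$$

By (4), the total coefficient of $\delta$ is at most

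$$1+4\kappa+6K\rho+12\kappa G\le1+\gamma/2.$$

Applying (14) to the final chain gives

$$\operatorname{err}(\nu^{\rm out})\le(1+\gamma)\delta+(5+4G(\Gamma+6))\eta\le(1+\gamma)\delta+40G\Gamma\eta.\qquad∎$$

Let $\xi^*$ denote the first bit of register 0.

**Theorem 4.4** *For every choice of the $U_\tau$, the conditions $z\ge0$ and $Az\ge b-\epsilon e$ imply*

$$z(\nu^{\rm last},\xi^*,0)-z(\nu^{\rm last},\xi^*,1)\ge\tfrac12.$$

*Proof.* By (9), $\operatorname{err}(\nu^{\rm first})\le\eta$. Lemma 4.3, applied to the top blocks, gives

$$\operatorname{err}(\nu^{\rm last})\le(1+\gamma)^\Lambda(\Lambda+1)(40G)^H\eta\le\epsilon^{-1/4}\cdot2\cdot40^m\,T\eta,$$

where we used $\Lambda\le L$. Since $T\le\sqrt{nL}\le\sqrt{L/\epsilon}$, the right side is at most a modest multiple of $\sqrt L\,2^{-L/4}$. It tends to zero as $n\to\infty$, uniformly for $L\ge\log n$, and so does $\eta$.

By Lemma 4.2(i), the difference in the statement satisfies

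$$\nu^{\rm last}((-1)^{\xi^*})=\nu^{\rm last}(1)-2\nu^{\rm last}([\xi^*=1])\ge1-\eta-4\operatorname{err}(\nu^{\rm last})\ge\tfrac12.\qquad∎$$

## 5 Indistinguishable Variables

We now construct permutations that exchange the two variables of Theorem 4.4 and preserve the problem everywhere except in one layer. We then show that this exceptional layer can be moved without affecting any small set of indices.

Children that cover the same layers execute the same instructions. The construction therefore follows a single program $\phi_1,\dots,\phi_P$. Each node has a *time* $p\in\{0,\dots,P\}$, the number of instructions that precede it. For $t\in\mathcal T_i$, the nodes $\nu^-_{t,c}$ and $\nu^+_{t,c}$ have the times of $\nu_{i-1}$ and $\nu_i$, respectively. Let $p_\tau$ be the time at which layer $\tau$ ends.

Each index of (10) is specified by three pieces of information:

1. the top block and the sequence of pairs $(t,c)$ leading to its block;
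2. its role in that block, including the views or forms involved and the direction of the inequality;
3. the final symbol $\beta$, $v$, or $c$ that labels the variable or constraint, if there is one.

The input and output of a child belong to the child, while (7) and (8) belong to the parent. The sequence of pairs is empty for (9) and for nodes shared by top blocks.

The *value* of an index consists of the $c$'s in its sequence together with its final symbol. The remaining information is its *type*. For a fixed type, the values range over a full vector space over $\mathbb F_2$. Each added zero column has a type of its own, with a trivial value space.

A *shift* $\sigma=(\sigma_0,\dots,\sigma_P)\in W^{P+1}$ permutes the indices of each type as follows.

- In each pair $(t,c)$, including the pair labelling a row of (8), it adds $h_t(\sigma_p)$ to $c$. Here $p$ is the time of the parent's input.
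- It adds $\xi(\sigma_p)$ to a final symbol $\beta$, adds $V(\sigma_p)$ to $v$ in (5), and adds $h_u(\sigma_p)$ to $v$ in (6). Here $p$ is the time of the node concerned, which is $\nu'$ in (6).

Thus the values of type $\vartheta$ are translated by $J_\vartheta\sigma$, where $J_\vartheta$ is a linear map that does not depend on the $U_\tau$.

For $u\in\mathbb F_2^s$, define the shift $\sigma^\tau(u)$ by

$$\sigma_p=0\quad(p<p_\tau),\qquad\sigma_{p_\tau}=(u,0,\dots,0),\qquad\sigma_p=\phi_p(\sigma_{p-1})\quad(p>p_\tau).$$

These shifts form a subspace $\Sigma_\tau$. An index *meets* layer $\tau$ if it belongs to a block of level 0 for that layer. This property depends only on its type, and each index meets at most one layer.

**Lemma 5.1** *If $\sigma\in\Sigma_\tau$ and no component of $\mathbf i$ meets layer $\tau$, then $a_0(\sigma\mathbf i)=a_0(\mathbf i)$.*

*Proof.* Let $\nu$ have time $p$, and let $\sigma\nu$ be its image. The coefficient of $z(\nu,\xi,\beta)$ in $\nu(f)$ is

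$$\operatorname*{avg}_wf(w)(-1)^{\xi(w)+\beta}.$$

This equals the coefficient of the image variable in $(\sigma\nu)(f(\cdot+\sigma_p))$. It therefore suffices to check that making this substitution in every term of a row gives the image row, with the same right-hand side.

For linear $V$, the substitution changes $[V=v]$ into $[V=v+V(\sigma_p)]$. This settles (5) and (7), where the summands are merely permuted. It settles (9) because $\sigma_0=0$. It settles (6) whenever $\sigma_p=\phi_p(\sigma_{p-1})$, which can fail only at the last instruction of layer $\tau$.

For (8), we need $R_\ell\sigma_{p'}=\sigma_p$, where $p$ and $p'$ are the times of $\nu^{\rm in}$ and $\nu_{i-1}$. The shift is a run of the program from the zero state, in which only register 0 is altered, at the end of a layer. In such a run, registers $1,\dots,\ell$ vanish on entry to and exit from each block of level $\ell$. Inside the block, the higher registers do not change. Between its two chains, register $\ell$ holds the entry value of register 0. The required identity follows.

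Finally, $\sigma$ is a bijection that preserves types. It therefore preserves equalities between indices and the distinction between primal and dual indices. ∎

**Lemma 5.2** *The $U_\tau$ can be chosen so that the following holds. Let $1\le\tau'<\tau\le T$ and $\sigma\in\Sigma_\tau$, and take at most $m-3$ indices, none of which meets layer $\tau$. Then some $\sigma'\in\Sigma_{\tau'}$ acts on these indices as $\sigma$ does.*

*Proof.* Let $\mathcal L_\tau$ consist of the linear forms $\psi\circ J_\vartheta$, where $\vartheta$ is a type that does not meet layer $\tau$ and $\psi$ is a linear form on its value space. A type contributes no more forms than it has indices. Hence $|\mathcal L_\tau|\le n$, and $0\in\mathcal L_\tau$.

We need the image of $\Sigma_\tau$ under the joint map $(J_{\vartheta_1},J_{\vartheta_2},\dots)$ of the given indices to lie in the image of $\Sigma_{\tau'}$. By taking annihilators, it suffices to ensure that every sum $\lambda$ of $m-3$ members of $\mathcal L_\tau$ that vanishes on $\Sigma_{\tau'}$ also vanishes on $\Sigma_\tau$.

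Choose the matrices independently and uniformly from $GL_s(\mathbb F_2)$. Fix $\tau,\tau',\lambda$, and condition on all the matrices except $U_\tau$. Put $U'=U_{\tau-1}\cdots U_{\tau'+1}$. Let $\tilde\sigma(u)$ be the run that begins as $\sigma^{\tau'}(u)$ but has register 0 reset to zero at time $p_\tau$. By linearity,

$$\sigma^{\tau'}(u)=\tilde\sigma(u)+\sigma^\tau(U_\tau U'u).$$

The maps $\tilde\sigma$ and $\sigma^\tau$ can depend on $U_\tau$ only at times strictly inside layer $\tau$, and $\lambda$ involves no such time. Thus $\lambda_1=\lambda\circ\tilde\sigma$ and $\lambda_2=\lambda\circ\sigma^\tau$ do not depend on $U_\tau$, and

$$\lambda\circ\sigma^{\tau'}=\lambda_1+\lambda_2U_\tau U'.$$

If $\lambda$ does not vanish on $\Sigma_\tau$, then $\lambda_2\ne0$, so $\lambda_2U_\tau U'$ is uniform over the nonzero forms on $\mathbb F_2^s$. The probability that $\lambda$ vanishes on $\Sigma_{\tau'}$ is then at most $1/(2^s-1)$.

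Since $T\le n$, the number of triples $(\tau,\tau',\lambda)$ is at most

$$n^{m-1}\le2^{m^7-m^6}<2^s-1.$$

Some choice of the matrices therefore avoids every failure. ∎

We fix these matrices for the rest of the paper.

**Lemma 5.3** *Consider an index-blind algorithm of order $k\le m-3$. Suppose that $\tau>N(k+2)$, that $\sigma\in\Sigma_\tau$, and that no component of $\mathbf i$ meets layer $\tau$. Then $a_N(\sigma\mathbf i)=a_N(\mathbf i)$.*

*Proof.* We use induction on $N$. The case $N=0$ is Lemma 5.1.

Let $N\ge1$. For each type $\vartheta$, choose a layer

$$\tau_\vartheta\in\{\tau-k-2,\dots,\tau-1\}$$

that is met by neither $\vartheta$ nor any component of $\mathbf i$. This is possible because at most $k+1$ layers are excluded. By Lemma 5.2, there is $\sigma_\vartheta\in\Sigma_{\tau_\vartheta}$ with $\sigma_\vartheta\mathbf i=\sigma\mathbf i$.

Define $\pi(j)=\sigma_\vartheta j$ for indices $j$ of type $\vartheta$. Since each $\sigma_\vartheta$ permutes that type, $\pi$ is a bijection. If $j$ has type $\vartheta$, then no tuple formed from $\mathbf i$ and $j$ meets layer $\tau_\vartheta$, and $\tau_\vartheta>(N-1)(k+2)$. The inductive hypothesis gives

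$$a_{N-1}[\mathbf i,j]=a_{N-1}[\sigma\mathbf i,\pi(j)].$$

The multisets in (3) for $\mathbf i$ and $\sigma\mathbf i$ are therefore equal. ∎

## 6 The Lower Bound

**Theorem 6.1** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $2^{-n}\le\epsilon\le1/n$, some problem in $\mathcal P_n$ has the following properties.*

*(i) It has the form (10), its entries have $O(\log n)$ bits, and it has a stagewise representation (12) with dimensions at most $2^{C(\log n)^{5/6}}$.*

*(ii) Every index-blind algorithm of order $k\le(\log n)^{1/6}-3$ that returns $x\ge0$ with $Mx+q\ge-\epsilon e$ performs at least*

$$\sqrt{n\log(1/\epsilon)}\;\cdot\;2^{-C(\log n)^{5/6}\log\log n}\tag{17}$$

*sweeps. In particular, this many sweeps are needed to find an $\epsilon$-solution.*

*Proof.* Part (i) is Lemma 3.1. For (ii), let $j_0$ and $j_1$ be the indices of $z(\nu^{\rm last},\xi^*,0)$ and $z(\nu^{\rm last},\xi^*,1)$. They meet no layer, because $H\ge1$.

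Choose $u\in\mathbb F_2^s$ with first bit 1. The instructions after layer $T$ leave register 0 unchanged, so $\sigma^T(u)$ maps $j_0$ to $j_1$. If $N(k+2)<T$, Lemma 5.3 shows that the output after $N$ sweeps has $x_{j_0}=x_{j_1}$. This contradicts Theorem 4.4. Hence $N\ge T/(k+2)$, and (17) follows from (11). ∎

The problem is fixed before the algorithm is chosen. The bound therefore holds even if all step lengths, centering parameters, and other scalars are selected with complete knowledge of that problem.

**Corollary 6.2** *For $2^{-n}\le\epsilon\le1/n$, every index-blind interior-point algorithm needs at least $(n\log(1/\epsilon))^{1/2}n^{-o(1)}$ iterations to find an $\epsilon$-solution of some problem in $\mathcal P_n$. For $\epsilon=n^{-c}$ with fixed $c\ge1$, the optimal worst-case iteration exponent in this class is exactly $1/2$.*

*Proof.* Initialization and each iteration take $n^{o(1)}$ sweeps. Apply Theorems 6.1 and 2.2. ∎

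Problem (10) has no strictly feasible point, and its solution is not unique. Neither feature is responsible for the bound, since a positive definite LCP has both a strictly feasible point and a unique solution.

**Corollary 6.3** *Let $\epsilon'=\epsilon/(4\sqrt n)$. Under the assumptions of Theorem 6.1, the bound (17) also holds for finding an $\epsilon'$-solution of the positive definite LCP with data $(M+\epsilon'I,q)$.*

*Proof.* Let $(x,y)$ be such a solution, and put $r=y-(M+\epsilon'I)x-q$. Let $x^*\in[0,1]^n$ solve the original problem. Monotonicity gives

$$\epsilon'x^T(x-x^*)\le x^Ty+\|r\|\,\|x-x^*\|.$$

With $d=\|x\|/\sqrt n$, this implies $d^2-d\le d+2$, so $d<3$. Hence

$$Mx+q=y-\epsilon'x-r\ge-(3\sqrt n+1)\epsilon'e\ge-\epsilon e.$$

Each entry of the new initial array is a function of the corresponding old entry, so Theorem 6.1 applies. ∎

## 7 Conclusions

The slow growth of iteration counts seen in [23] cannot become a worst-case guarantee on $\mathcal P_n$ for any index-blind interior-point algorithm. This remains true on stagewise problems with stage dimension $n^{o(1)}$. An algorithm with a smaller exponent must either break the symmetry between the variables or use iterations that cannot be carried out in $n^{o(1)}$ sweeps of bounded order.

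The theorem does not apply to random sketching, random starting points, or rules that use the stage order to choose the iterates. Some restriction is to be expected, since a polynomial depth lower bound against all polynomial-size circuits would separate P from NC. We also leave open the case of fixed stage dimension, and the gap between $\sqrt{\log(1/\epsilon)}$ in (17) and $\log(1/\epsilon)$ in Theorem 2.2.

## Appendix

*Proof of Theorem 2.2.* Write $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. We maintain

$$(x,y)>0,\qquad y=(M+\mu I)x+q,\qquad\|XYe-\mu e\|\le\mu/4.\tag{18}$$

These conditions hold for $x=e$ and $\mu=8n^{3/2}$. If $x^*\in[0,1]^n$ solves (1), monotonicity and (18) give

$$\mu x^T(x-x^*)\le x^Ty\le2n\mu,$$

and therefore $\|x\|\le2\sqrt n$.

Set $\chi=1/(10\sqrt n)$ and $\mu'=(1-\chi)\mu$. Take the full step defined by the nonsingular system

$$\Delta y=(M+\mu'I)\Delta x-\chi\mu x,\qquad Y\Delta x+X\Delta y=\mu'e-XYe.$$

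The new point satisfies the equation in (18) with $\mu'$ in place of $\mu$. Moreover,

$$\Delta x^T\Delta y\ge\mu'\|\Delta x\|^2-\chi\mu\|x\|\|\Delta x\|\ge-\frac{\chi^2\mu^2\|x\|^2}{4\mu'}\ge-\frac\mu{90}.$$

With $S=(YX^{-1})^{1/2}$, it follows that

$$\|S\Delta x\|^2+\|S^{-1}\Delta y\|^2=\|(XY)^{-1/2}(\mu'e-XYe)\|^2-2\Delta x^T\Delta y\le\frac{(0.35\mu)^2}{0.75\mu}+\frac\mu{45}<\frac\mu5.$$

Consequently $(\Delta x_i/x_i)^2$ and $(\Delta y_i/y_i)^2$ are at most $4/15$, and the new point is positive. Its centrality error is

$$\|(\Delta x_i\Delta y_i)_{i=1}^n\|\le\mu/10\le\mu'/4,$$

so (18) is preserved. Once $2\sqrt n\,\mu\le\epsilon$, the iterate satisfies (2). This takes $O(\sqrt n\log(n/\epsilon))$ steps, and by Lemma 2.1 each step takes $O(\log n)$ sweeps. ∎

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proceedings of STOC, 2022.

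[2] M. Anderson and A. Dawar, *On symmetric circuits and fixed-point logics*, Theory of Computing Systems, 60 (2017).

[3] M. Anderson, A. Dawar, and B. Holm, *Solving linear programs without breaking abstractions*, Journal of the ACM, 62 (2015).

[4] C. Berkholz and J. Nordström, *Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps*, Proceedings of LICS, 2016.

[5] J.-Y. Cai, M. Fürer, and N. Immerman, *An optimal lower bound on the number of variables for graph identification*, Combinatorica, 12 (1992).

[6] L. Csanky, *Fast parallel matrix inversion algorithms*, SIAM Journal on Computing, 5 (1976).

[7] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, 113 (2008).

[8] J. Feldman, M. J. Wainwright, and D. R. Karger, *Using linear programming to decode binary linear codes*, IEEE Transactions on Information Theory, 51 (2005).

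[9] M. Fürer, *Weisfeiler–Lehman refinement requires at least a linear number of iterations*, Proceedings of ICALP, 2001.

[10] F. Geerts, *On the expressive power of linear algebra on graphs*, Theory of Computing Systems, 65 (2021).

[11] L. Hella, *Logical hierarchies in PTIME*, Information and Computation, 129 (1996).

[12] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Mathematical Programming, 44 (1989).

[13] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, Proceedings of FOCS, 2014.

[14] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[15] A. Mądry, *Navigating central path with electrical flows: From flows to matchings, and back*, Proceedings of FOCS, 2013.

[16] Yu. E. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Foundations of Computational Mathematics, 2 (2002).

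[17] C. Qian, D. Chételat, and C. Morris, *Exploring the power of graph neural networks in solving linear optimization problems*, Proceedings of AISTATS, 2024.

[18] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Mathematical Programming, 40 (1988).

[19] R. T. Rockafellar, *Linear-quadratic programming and optimal control*, SIAM Journal on Control and Optimization, 25 (1987).

[20] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM Journal on Discrete Mathematics, 3 (1990).

[21] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996).

[22] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, Proceedings of STOC, 2025.

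[23] S. Wright and D. Ralph, *A superlinear infeasible-interior-point algorithm for monotone complementarity problems*, Mathematics of Operations Research, 21 (1996).
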